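# Estimation error in high-dimensional regression with bounded memory: random access does not beat cyclic passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression on $n=\alpha d$ Gaussian examples kept in read-only storage. The learner has $o(d^2)$ bits of working memory and downloads one example at a time, adaptively and with repetitions. Sharan, Sidford and Valiant asked how its error trades off against the number of downloads, and whether bounded memory provably costs anything in this model. We give three results. First, for every fixed positive noise level, we bound the error after $\tau d$ downloads from below by the solution of a scalar delay equation. Second, a cyclic algorithm with $O(d\log d)$ bits approaches this bound arbitrarily closely. The trade-off is therefore exact, and choosing the examples adaptively brings no asymptotic gain. Third, for noiseless labels, $O(d)$ downloads leave a constant error, although $d$ downloads determine the signal.

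## 1 Introduction

Large training sets sit in storage, and the learner brings a few examples at a time into a much smaller working memory. It may cycle through them, reshuffle them, or return to those it found hard. Memory lower bounds for learning, however, generally assume an order fixed in advance. Sharan, Sidford and Valiant [1, Sec. 1.1] therefore posed the following problem for linear regression. Keep $O(d)$ examples in read-only storage and charge the learner for each download. How do memory, error and downloads trade off? They left open whether there is any nontrivial gap between bounded and unbounded memory in this *cell-probe* setting. We prove such a gap, and we determine the trade-off exactly when the memory is subquadratic and the noise level is fixed.

**Data model —** The signal is $w\sim\mathcal N(0,\mathrm I_d)$ and the examples are

$$y_i=x_i\cdot w+\sigma\xi_i,\qquad x_i\sim\mathcal N(0,\mathrm I_d/d),\quad \xi_i\sim\mathcal N(0,1),\qquad i\in[n],\tag{1}$$

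with $w$, the $x_i$ and the $\xi_i$ independent. The matrix $X$ has rows $x_i$. We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and $\sigma\ge0$ fixed. The error of an estimator is $\mathrm{err}=|w-\hat w|^2/d$.

**Learning with random access —** A learner with $M$ bits and $T$ downloads keeps a state in $\{0,1\}^M$. At each of $T$ steps, the state selects an index $i$. The new state is an arbitrary measurable function of the old state and of $(x_i,y_i)$. The output $\hat w$ is a function of the final state. All these functions may depend on the step and on a free random seed. Computation is not restricted.

**Related works —** Following Raz [2], memory lower bounds for discrete learning problems are known for a constant number of passes [3]. For nearly noiseless regression on fresh examples, [1] showed that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples at small error $\epsilon$. A recent preprint [4] improves this to $\Omega(d\log(1/\epsilon))$ for noiseless labels. Neither result lets the learner return to an example.

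Exact error curves are known for restricted classes of algorithms. These include on-line perceptron rules [5], streaming procedures that retain only posterior marginals [6], and first-order methods [7].

Random access is the classical setting of time–space trade-offs. The bounds for linear algebra in [8] are effective when the output is longer than the memory, which is not the case here. Bounds for decision problems [9, 10] group the variables by the time segments in which they are read, and we borrow this grouping. Those proofs then fix most of the variables, which in our problem can reveal $w$.

**Main contributions —** In Sec. 2 we state a lower bound that holds for every adaptive learner with subquadratic memory. To our knowledge it is the first memory lower bound for the problem of [1]. Given $w$ and the memory states, the blocks of a stream are independent. Under random access this fails, but most groups of examples still interact directly with only a small fraction of the data. We use this to compute the score of $w$ one group at a time, and conclude by an argument of van Trees type [11].

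In Sec. 3 we draw the consequences. Bounded memory costs something at every finite number of downloads. For $\alpha>1$ and small noise, reaching error $v$ takes $(d/\rho)\log(1/v)$ downloads to leading order, where $\rho>0$ solves $\rho=1-e^{-\alpha\rho}$.

In Sec. 4 we give the matching cyclic algorithm.

## 2 Main technical results

Let $J(u)=u/(1+\sigma^2u)$, and let $u_\sigma$ solve

$$u_\sigma(\tau)=1+\int_{(\tau-\alpha)_+}^{\tau}J(u_\sigma(t))\,dt .\tag{2}$$

Since $J$ is increasing and $1$-Lipschitz, the solution is unique and $u_\sigma(\tau)\le e^\tau$. One can read $u_\sigma$ as a precision. An example last downloaded at time $td$ contributes $J(u_\sigma(t))/d$ to it, and the total is largest when the latest downloads are all distinct.

**Theorem 2.1 (Lower bound under random access).** *Let $\sigma,\tau>0$, $0<\theta\le1/10$ and $u>u_\sigma(\tau)+10\,\theta e^{3\tau}$. Every sequence of learners with $M=o(d^2)$ and $T\le\tau d$ satisfies, for all large $d$,*

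$$\mathbb P(\mathrm{err}\le1/u)\le e^{-\theta^2d}.$$

The proof is in SM II and III. Together with Theorem 4.1 below, it gives the exact trade-off.

**Corollary 2.2 (Optimal error).** *Let $\sigma,\tau>0$ and $d\log d\ll M\ll d^2$. The infimum of $\mathbb E\,\mathrm{err}$ over learners with $M$ bits and at most $\tau d$ downloads converges to $1/u_\sigma(\tau)$.*

For noiseless labels we prove a qualitative bound, by a different argument given in SM IV.

**Theorem 2.3 (Noiseless labels).** *Let $\sigma=0$. For all $\alpha,\tau,K>0$ there is $v>0$ such that every sequence of learners with $M=o(d^2)$ and $T\le\tau d$ satisfies $\mathbb P(\mathrm{err}\le v)\le e^{-Kd}$ for all large $d$.*

**Bayes baseline —** A learner with unbounded memory downloads $\min(\tau,\alpha)d$ distinct examples and returns the posterior mean. For $\sigma>0$, the Marchenko–Pastur law gives its asymptotic error as $1/u_{\rm b}$, where $u_{\rm b}$ is the positive solution of

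$$u_{\rm b}=1+\min(\tau,\alpha)\,J(u_{\rm b}).\tag{3}$$

For $\sigma=0$ and $n\ge d$, it recovers $w$ exactly from $d$ downloads.

## 3 Estimation errors

**Fresh examples —** For $\tau\le\alpha$, equation (2) integrates to $\tau=\log u_\sigma+\sigma^2(u_\sigma-1)$. This is the small-batch limit of the state evolution of [6]. Theorem 2.1 shows that no learner with subquadratic memory improves on it, even if it revisits examples.

**The price of memory —** For $\tau>\alpha$ we have $u_\sigma'(\tau)=J(u_\sigma(\tau))-J(u_\sigma(\tau-\alpha))$. This derivative cannot have a first zero, so $u_\sigma$ is strictly increasing. Hence $u_\sigma(\tau)<1+\min(\tau,\alpha)J(u_\sigma(\tau))$. For $\sigma>0$, concavity of $J$ then gives $u_\sigma(\tau)<u_{\rm b}$ at every $\tau>0$. As $\tau\to\infty$, the limit of $u_\sigma$ solves (3). Thus the Bayes error can be approached, but it is not attained with $O(d)$ downloads.

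**Rates at small noise —** By Gronwall's inequality, $u_\sigma\to u_0$ locally uniformly as $\sigma\to0$. Let $\alpha>1$ and let $\rho\in(0,1)$ solve $\rho=1-e^{-\alpha\rho}$. Then $e^{-\rho t}$ is a probability density on $[0,\alpha]$, and the key renewal theorem shows that $e^{-\rho\tau}u_0(\tau)$ has a positive finite limit. Taking $d\to\infty$, then $\sigma\to0$, then $v\to0$, the number of downloads necessary and sufficient for error $v$ is

$$\frac d\rho\Big(\log\frac1v+O(1)\Big).$$

For instance, $\rho\approx0.797$ at $\alpha=2$. As $\alpha\to\infty$, $\rho$ tends to $1$, the rate of the Kaczmarz method on fresh examples.

**Exponentially small noise —** The model of [1] has a uniform unit signal, standard Gaussian covariates, and noise $\eta_i$ uniform on $[-2^{-d/5},2^{-d/5}]$. Theorem 2.3 covers it as follows. Given noiseless data (1), guess $\ell$ uniformly in $[\sqrt d/2,2\sqrt d]$. Run a learner for that model on $(\sqrt d\,x_i,\ \sqrt d\,y_i/\ell+\eta_i)$ and multiply its output by $\ell$.

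With probability at least $4^{-d}$, the guess is within $2^{-d}$ of $|w|$. Conditionally on this, the input is within $o(1)$ in total variation of their model with signal $w/|w|$. Taking $K=2$ in Theorem 2.3, no learner with $o(d^2)$ bits and $O(d)$ downloads reaches error $o(1)$ with probability $2/3$ in their model.

**What remains open —** We do not prove that $1/u_0(\tau)$ is the optimal error at exactly $\sigma=0$, although Theorem 4.1 attains it. We also do not treat memory of order $d^2$.

## 4 Reaching the optimal error

The algorithm is a block-sequential form of Gaussian belief propagation (compare [6, 12]). Split the data into $B\ge2$ blocks $(X_b,y_b)$ of $\lfloor n/B\rfloor$ examples, and put $\varepsilon=\alpha/B$. Visit $t=1,2,\dots$ reads block $b(t)=t\bmod B$. With sums over the indices $j\ge1$ such that $t-B<j<t$, set

$$u_t=1+\varepsilon\sum_jJ(u_j),\qquad m_t=\frac1{u_t}\sum_jh_j,\qquad h_t=J(u_t)\big[X_{b(t)}^\top(y_{b(t)}-X_{b(t)}m_t)+\varepsilon m_t\big].$$

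The output is $m_t$ for $t=\lfloor\tau/\varepsilon\rfloor$.

**Theorem 4.1.** *Let $\sigma\ge0$ and $\tau>0$. For fixed large $B$, this algorithm uses at most $\tau d$ downloads and $O(d\log d)$ bits, and*

$$\lim_{B\to\infty}\lim_{d\to\infty}\mathbb E\,\mathrm{err}=1/u_\sigma(\tau).$$

*Proof.* Each $h_t$ is accumulated one example at a time, and $B+2$ vectors are stored. The number of visits is fixed, so $O(\log d)$ bits per coordinate change the expected error by $o(1)$.

Put $A_b=X_b^\top X_b-\varepsilon\mathrm I$ and $r_t=w-m_t$. Then $h_t=\varepsilon J(u_t)w+z_t$, where

$$z_t=J(u_t)\big[A_{b(t)}r_t+\sigma X_{b(t)}^\top\xi_{b(t)}\big],\qquad r_t=\frac1{u_t}\Big(w-\sum_jz_j\Big).$$

Call *words* the vectors $A_{b_1}\cdots A_{b_k}w$ and $A_{b_1}\cdots A_{b_{k-1}}X_{b_k}^\top\xi_{b_k}$ in which adjacent indices differ. Independent Wishart matrices are asymptotically free [13], with $\mathbb E\operatorname{tr}A_b/d\to0$ and $\mathbb E\operatorname{tr}A_b^2/d\to\varepsilon$. Average over $w$ and $\xi$, and write $X_b^\top X_b=A_b+\varepsilon\mathrm I$. It follows that, for the inner product $\lim_d\mathbb E[a\cdot a']/d$, distinct words are orthogonal and a word with $k$ indices has squared norm $\varepsilon^k$.

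By induction, $z_t$ is a combination of words that start with $b(t)$, and $r_t$ contains no such word. The $z_j$ appearing in $r_t$ belong to distinct blocks. Therefore

$$\|z_t\|^2=\varepsilon J(u_t)^2\big(\|r_t\|^2+\sigma^2\big),\qquad\|r_t\|^2=u_t^{-2}\Big(1+\sum_j\|z_j\|^2\Big).$$

A second induction gives $\|r_t\|^2=1/u_t$ and $\|z_t\|^2=\varepsilon J(u_t)$. The recursion for $u_t$ is a Riemann sum for (2), so Gronwall's inequality gives $u_{\lfloor\tau/\varepsilon\rfloor}=u_\sigma(\tau)+O(\varepsilon)$. ∎

# Supplementary material

Sec. I reduces learners to protocols. Sec. II proves an identity for one group of examples, and Sec. III deduces Theorem 2.1 from it. Sec. IV proves Theorem 2.3.

## I Definitions and notations

### I.1 Protocols

Write $D_R=(x_i,y_i)_{i\in R}$. A *protocol* with deterministic round sizes $b_1,\dots,b_L$ is a sequence $\Pi_1,\dots,\Pi_L$ of finite-valued functions of the data, with $\Pi_0$ constant. Each $\Pi_t$ determines $\Pi_{t-1}$ and a set $R_t$ of at most $b_t$ examples. We require that for each value $\pi_t$, with predecessor $\pi_{t-1}$ and set $R$, there is a set $A(\pi_t)$ such that

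$$\{\Pi_t=\pi_t\}=\{\Pi_{t-1}=\pi_{t-1}\}\cap\{D_R\in A(\pi_t)\}.\tag{4}$$

The output is a function of the transcript $\Pi=\Pi_L$, and $N$ denotes the number of its values. Merging consecutive rounds gives a protocol again. Independent randomness may be used, since it can be frozen at a value that does not decrease the success probability.

A *$\tau$-protocol* is a sequence of protocols, along some sequence $d\to\infty$, with

$$\max_tb_t=o(d),\qquad\sum_tb_t\le(\tau+o(1))d,\qquad\log N=o(d^2).$$

Cut the run of a learner into rounds of $b$ downloads. Let $\Pi_t$ list, for rounds $1,\dots,t$, the set downloaded and the state at the end of the round. This satisfies (4), with $\log N\le\lceil T/b\rceil(M+n)$. If $M=o(d^2)$, $T\le\tau d$ and $b/d\to0$ slowly enough, it is a $\tau$-protocol.

### I.2 Cells

The *pattern* of example $i$ is $\{t:i\in R_t\}$. For each nonempty $S\subset[L]$, the *cell* $a$ is the random set of examples with pattern $S$. Cells are indexed by their patterns, so there are fewer than $2^L$ of them. Put

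$$t_a=\max S,\qquad\partial a=\bigcup_{t\in S}R_t\setminus a.$$

Given an integer $r$, a cell is *light* if $|S|\le r$. Multiplying the relations (4) gives the one structural fact we use.

**(F)** For a fixed transcript $\pi$, the indicator of $\{\Pi=\pi\}$ is the product of $\mathbf 1\{D_a\in A\}$ and a factor that does not involve $D_a$. The set $A$ depends only on $(a,\pi_{t_a},D_{\partial a})$.

The same holds for any subset $a$ of a cell, with $\partial a$ defined by the same formula.

### I.3 Gaussian channels

Let $Y_\gamma=\sqrt\gamma\,V+G$, where $V$ has finite fourth moment and $G$ is a standard Gaussian vector independent of $V$ and of some side information $\mathcal H$. With $\Sigma_\gamma=\operatorname{Cov}(V\mid\mathcal H,Y_\gamma)$, we have the standard identities [14, 15]

$$\frac{d}{d\gamma}I(V;Y_\gamma\mid\mathcal H)=\frac12\mathbb E\operatorname{tr}\Sigma_\gamma,\qquad\frac d{d\gamma}\mathbb E\operatorname{tr}\Sigma_\gamma=-\mathbb E\|\Sigma_\gamma\|_F^2.\tag{5}$$

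As in [15], we use the second identity to control covariances. If $\gamma$ is uniform on $[0,\gamma_0]$ and known, then

$$\mathbb E\|\Sigma_\gamma\|_F^2\le\mathbb E|V|^2/\gamma_0.\tag{6}$$

## II A cavity identity

### II.1 Smoothing and tilting

Fix $\sigma,\tau>0$ and $0<\theta\le1/10$. Consider a $\tau$-protocol and a number $u>0$ such that

$$\mathbb P(\mathrm{err}\le1/u)\ge e^{-(\theta^2+o(1))d}.\tag{7}$$

Merge its rounds into $L$ rounds of size at most $(\tau/L+o(1))d$. The integers $L$ and $r$ are fixed until Step 3 of Sec. III. Constants $K$ and $O(\cdot)$ do not depend on them, while $o(\cdot)$ may.

Choose $\zeta\to0$ with $\log N+d\le\zeta^8d^2$. From now on the protocol is run on $(\tilde X,y)$, where

$$\tilde X=\sqrt{1-\zeta^2}\,X+\zeta X'$$

and $X'$ is an independent copy of $X$. Given $(w,\tilde X)$, the vector $y$ is Gaussian with mean $\sqrt{1-\zeta^2}\,\tilde Xw$ and variance $\sigma^2+\zeta^2|w|^2/d$ per coordinate. So the densities of $(w,\tilde X,y)$ and $(w,X,y)$ agree up to a factor $e^{O(\zeta^2d)}$ on the set $\{|w|^2+|Xw|^2+|y|^2\le Kd\}$. For large $K$ the complement has probability at most $e^{-d}$. Hence (7) still holds. Write $Z_i=(x_i,\tilde x_i,y_i)$.

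Define the tilted law

$$\psi=\min\{1,(u\cdot\mathrm{err})^{-\theta d/2}\},\qquad d\tilde{\mathbb P}=\psi\,d\mathbb P/\mathbb E\psi.$$

By (7), we have $\tilde{\mathbb P}(u\cdot\mathrm{err}>z)\le z^{-\theta d/2}e^{(\theta^2+o(1))d}$ for $z\ge1$. Thus

$$\tilde{\mathbb P}\le e^{(\theta^2+o(1))d}\,\mathbb P,\qquad\tilde{\mathbb E}\,\mathrm{err}\le e^{2\theta}/u+o(1).\tag{8}$$

Call a vector $V$ *tame* if each moment of $|V|/\sqrt d$ under $\tilde{\mathbb P}$ stays bounded as $d\to\infty$. The vectors $w$, $w-\hat w$ and $g=(y-Xw)/\sigma^2$ are tame. Tameness is preserved by conditional expectation and by multiplication with submatrices of $X$ or $X^\top$. Moreover $\|X\|\le K$ outside an event of $\tilde{\mathbb P}$-probability $e^{-d}$. Such events contribute negligibly to moments of tame vectors, and we ignore them.

### II.2 Statement

For each light cell take independent variables $\gamma_a\sim\mathrm{Unif}[0,\zeta]$ and $G_a\sim\mathcal N(0,\mathrm I_d)$. Put $Y_a=\sqrt{\gamma_a}\,w+G_a$ and

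$$\mathcal G_a=(a,\Pi_{t_a},Z_{\partial a},D_a,\gamma_a,Y_a),\qquad\dot w_a=w-\tilde{\mathbb E}[w\mid\mathcal G_a],\qquad v_a=|\dot w_a|^2/d.$$

Let $g_a$ be the restriction of $g$ to $a$, extended by zeros. Define

$$\dot g_a=g_a-\tilde{\mathbb E}[g_a\mid\mathcal G_a]=-\frac{X_a\dot w_a}{\sigma^2},\qquad\lambda_a=\frac{|a|}{d\,(v_a+\sigma^2)},\qquad\Delta_a=X^\top\dot g_a+\lambda_a\dot w_a.$$

A *test for $a$* is a tame vector that is a function of $w$, $\Pi$, $(Z_i)_{i\notin a}$ and the variables $(\gamma_{a'},G_{a'})$ of the other cells.

**Lemma II.1.** *For every light cell $a$:*

*(i) $|\dot g_a|^2=|a|/\sigma^2-d\lambda_a+o(d)$ in $L^2(\tilde{\mathbb P})$;*

*(ii) $\tilde{\mathbb E}[\Delta_a\cdot h]=o(d)$ for every test $h$ for $a$.*

Part (i) is an analogue of the relation between measurement error and signal error in [16]. Here it must hold after conditioning on an arbitrary transcript.

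### II.3 Proof

Within this proof, write $m=|a|$ and $X,y,g$ for $X_a,y_a,g_a$. Discarding the event $|h|>K\sqrt d$ changes (ii) by $O(d/K)$. So we may assume that $|h|\le K\sqrt d$ or that $h=w$.

**Step 1: the conditional density of the cell.** Let $\mathcal O$ consist of $w$, $\Pi$, $(Z_i)_{i\notin a}$ and all channel variables, including those introduced in Step 2. By (F), the density of $(X,y)$ given $\mathcal O$ is proportional to

$$\chi(X,y)\exp\Big(-\frac d2\|X\|_F^2-\frac{|y-Xw|^2}{2\sigma^2}\Big),\qquad\chi(X,y)=\mathbb P_{X'}\big((\tilde X,y)\in A\big).\tag{9}$$

Let $c(w)$ be the mean of $\chi$ under (1), for fixed $w$ and $A$. Sum over the $N$ transcripts and use $\psi\le1$. This gives

$$\tilde{\mathbb E}[1/\chi]\le N/\mathbb E\psi,\qquad\tilde{\mathbb E}\big[(1+|w|)^j/c(w)\big]<\infty\quad\text{for all }j.\tag{10}$$

A standard Gaussian vector conditioned on an event of probability $\chi$ has a mean of squared norm at most $2\log(1/\chi)$. Hence $\|\nabla_X\log\chi\|_F^2\le2d\zeta^{-2}\log(1/\chi)$. By (10) and Jensen's inequality,

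$$\tilde{\mathbb E}\|\nabla_X\log\chi\|_F^2\le2\zeta^6d^3.\tag{11}$$

This is where the bound on the memory enters.

**Step 2: a second channel.** Let $Y'=\sqrt{\gamma'}\,h+G'$, with $\gamma'\sim\mathrm{Unif}[0,\zeta^2]$ and a fresh Gaussian vector $G'$. Write $\langle\cdot\rangle$ for expectation given $\mathcal G'=(\mathcal G_a,\gamma',Y')$. Put $\dot w=w-\langle w\rangle$ and $\dot h=h-\langle h\rangle$, with conditional covariances $\Sigma_w$ and $\Sigma_h$. By (6),

$$\tilde{\mathbb E}\|\Sigma_w\|_F^2=O(d/\zeta),\qquad\tilde{\mathbb E}\|\Sigma_h\|_F^2=O(d/\zeta^2).\tag{12}$$

Next, integrate the first identity in (5) over $\gamma_a\in[0,\zeta]$, with and without $Y'$ in the side information. The two mutual informations differ by at most the information that $Y'$ carries on $h$, which is at most $\zeta^2\tilde{\mathbb E}|h|^2/2$. Therefore

$$\tilde{\mathbb E}|\dot w-\dot w_a|^2=O(\zeta d).\tag{13}$$

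If $V$ is tame and conditionally independent of $(w,h)$ given $\mathcal G'$, then $\tilde{\mathbb E}(V\cdot\dot w)^2\le\tilde{\mathbb E}[|V|^2\|\Sigma_w\|_F]$, and similarly for $\dot h$. By (12) and $\zeta^8\ge1/d$,

$$V\cdot\dot w=o(d)\quad\text{and}\quad V\cdot\dot h=o(d)\quad\text{in }L^2.\tag{14}$$

By (9), the law of $(w,h)$ given $\mathcal G'$ is proportional to $e^{-|y-Xw|^2/2\sigma^2}\mu(dw,dh)$. Here $\mu$ is $1/c(w)$ times the law of $(w,h)$ given the entries of $\mathcal G'$ other than $(X,y)$. It does not depend on $(X,y)$, and it has finite moments by (10). We may thus differentiate under the integral:

$$\frac{\partial\langle w\rangle}{\partial X_{ij}}=\langle g_iw_j\,\dot w\rangle,\qquad\frac{\partial\langle h\rangle}{\partial X_{ij}}=\langle g_iw_j\,\dot h\rangle.\tag{15}$$

**Step 3: integration by parts.** Put

$$v=|\dot w|^2/d,\qquad\omega=|X\dot w|^2/d,\qquad\beta=\omega-v\,(m/d-\omega/\sigma^2).$$

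Let $\kappa$ be either $1$ or $\tanh\beta$, and consider the matrix field $\Psi=\kappa\,(X\dot w)\dot h^\top$. Integrating by parts in $X$ against (9) gives

$$d\,\tilde{\mathbb E}[\kappa\,X\dot w\cdot X\dot h]=\tilde{\mathbb E}\Big[\operatorname{div}\Psi+\kappa\,(g\cdot X\dot w)(w\cdot\dot h)+\operatorname{tr}(\Psi^\top\nabla_X\log\chi)\Big].\tag{16}$$

The field and all these terms are integrable, so there is no boundary term. We treat the three terms on the right in turn. Let $(w^\circ,h^\circ)$ be a conditionally independent copy of $(w,h)$ given $\mathcal G'$, and put $g^\circ=(y-Xw^\circ)/\sigma^2$.

*The divergence.* The explicit dependence of $\Psi$ on $X$ contributes

$$m\kappa\,\dot w\cdot\dot h+\tfrac2d(\partial_\omega\kappa)|X\dot w|^2\,\dot w\cdot\dot h,$$

and the second summand is $O(d)$. By (15), the dependence through $\langle w\rangle$ and $\langle h\rangle$ contributes minus the average over the copy of

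$$\kappa(g^\circ\!\cdot X\dot w^\circ)(w^\circ\!\cdot\dot h)+\kappa(g^\circ\!\cdot X\dot w)(w^\circ\!\cdot\dot h^\circ)+(\nabla_{\dot w}\kappa\cdot\dot w^\circ)(g^\circ\!\cdot X\dot w)(w^\circ\!\cdot\dot h).$$

Each summand contains a factor covered by (14), so its mean is $o(d^2)$.

*The likelihood term.* By (14) with $V=X^\top\langle g\rangle$ and $V=\langle w\rangle$,

$$g\cdot X\dot w=-d\omega/\sigma^2+o(d),\qquad w\cdot\dot h=\dot w\cdot\dot h+o(d).$$

*The transcript term.* Since $\nabla_X\log\chi$ is $\mathcal G'$-measurable, we may replace $\Psi$ by $\langle\Psi\rangle$. By Cauchy–Schwarz,

$$\|\langle\Psi\rangle\|_F^2=\big\langle\kappa\kappa^\circ(X\dot w\cdot X\dot w^\circ)(\dot h\cdot\dot h^\circ)\big\rangle\le\|X\|^2\|\Sigma_w\|_F\|\Sigma_h\|_F.$$

By (11) and (12), this term has mean $O(\zeta^{9/4}d^2)$.

Altogether, (16) becomes

$$\tilde{\mathbb E}\,\kappa\Big[X\dot w\cdot X\dot h-\Big(\frac md-\frac\omega{\sigma^2}\Big)\dot w\cdot\dot h\Big]=o(d).\tag{17}$$

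**Step 4: conclusion.** Take $h=w$ and $\kappa=\tanh\beta$. Then (17) reads $\tilde{\mathbb E}[\beta\tanh\beta]\to0$. Since $\beta$ has bounded moments, $\beta\to0$ in $L^2$. Now

$$\frac md-\frac\omega{\sigma^2}=\frac{\sigma^2m/d-\beta}{v+\sigma^2},$$

and (13) lets us replace $\dot w$ by $\dot w_a$. This proves (i).

For (ii), take $\kappa=1$ in (17). Replace $\dot h$ by $h$, using (14) with $V=\langle h\rangle$ and $V=X^\top X\langle h\rangle$. Replace $\dot w$ by $\dot w_a$, using (13). By (i), the coefficient in (17) is $\sigma^2\lambda_a+o(1)$. Dividing by $-\sigma^2$ gives (ii). ∎

## III Proof of Theorem 2.1

Let $u^*(\tau)\in[1,\infty]$ be the supremum of the numbers $u$ for which some $\tau$-protocol satisfies (7). It is nondecreasing in $\tau$. With the convention $J(\infty)=1/\sigma^2$, we prove that

$$(1-5\theta)\,u^*(\tau)\le1+\int_{(\tau-\alpha)_+}^\tau J(u^*(t))\,dt.\tag{18}$$

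Keep the setting of Sec. II, and put $\varepsilon=2\tau/L$, with $L$ large enough that $\varepsilon\le1/4$. Let $\mathcal R=\bigcup_tR_t$. With sums over light cells, set

$$s=-w+\sum_{i\in\mathcal R}g_ix_i,\qquad\dot g=\sum_a\dot g_a,\qquad\Delta=\sum_a\Delta_a,\qquad\Theta=\Delta-s.$$

**Step 1: the norm of $\Theta$.** We claim that

$$\tilde{\mathbb E}|\Theta|^2=\tilde{\mathbb E}|s|^2-\tilde{\mathbb E}|\dot g|^2+O(2^r\sqrt\varepsilon\,d)+o(d).\tag{19}$$

For a fixed set $R$ with $|R|\le\varepsilon d$, the singular values of $X_R$ lie within $2\sqrt\varepsilon$ of $1$ with probability at least $1/2$. By Gaussian concentration, the Frobenius distance from $X_R$ to the set of such matrices exceeds $K$ with probability at most $e^{-K^2d/2}$. For large $K$ this survives (8) and a union bound over $R$. Clipping the spectrum gives, simultaneously for all such $R$,

$$X_RX_R^\top=\mathrm I+E_1+E_2,\qquad\|E_1\|=O(\sqrt\varepsilon),\quad\|E_2\|_F=O(1),$$

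where $E_1$ and $E_2$ are functions of $X_R$.

Suppose that $t$ is in the pattern of $a$, and take $R=R_t$. Then $X_R$ is $\mathcal G_a$-measurable, so (6) gives $\tilde{\mathbb E}|E_2\dot g_a|^2=O(\sqrt{d/\zeta})=o(d)$. Thus, if $f$ is a sum of vectors $\dot g_a$ whose patterns share a round,

$$\tilde{\mathbb E}|X^\top f|^2=(1+O(\sqrt\varepsilon))\,\tilde{\mathbb E}|f|^2+o(d).\tag{20}$$

Consider first $s\cdot\Delta$. The vector $s-X^\top g_a$ is a test for $a$. Using Lemma II.1 and conditioning on $\mathcal G_a$,

$$\tilde{\mathbb E}[s\cdot\Delta_a]=\tilde{\mathbb E}|X^\top\dot g_a|^2-\tilde{\mathbb E}[\sigma^2\lambda_a\,g_a\cdot\dot g_a]+o(d).$$

We have $\sigma^2\lambda_a\le\varepsilon$ and $\tilde{\mathbb E}|\dot g|^2\le\tilde{\mathbb E}|g|^2=O(d)$. Summing over $a$ and using (20),

$$\tilde{\mathbb E}[s\cdot\Delta]=\tilde{\mathbb E}|\dot g|^2+O(\sqrt\varepsilon\,d)+o(d).\tag{21}$$

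Consider next $|\Delta|^2$. If $a$ and $a'$ have disjoint patterns, then $a$ does not meet $a'\cup\partial a'$. So $\Delta_{a'}$ is a test for $a$, and $\tilde{\mathbb E}[\Delta_a\cdot\Delta_{a'}]=o(d)$. Write $a\sim a'$ for the remaining pairs.

For nonempty $H\subset[L]$, let $f_H$ be the sum of the $\dot g_a$ whose pattern contains $H$. Inclusion–exclusion gives

$$\sum_{a\sim a'}X^\top\dot g_a\cdot X^\top\dot g_{a'}=\sum_H(-1)^{|H|+1}|X^\top f_H|^2.$$

The cells are disjoint, so $\sum_H(-1)^{|H|+1}|f_H|^2=|\dot g|^2$ and $\sum_H|f_H|^2\le2^r|\dot g|^2$. By (20), the last display has mean $\tilde{\mathbb E}|\dot g|^2+O(2^r\sqrt\varepsilon\,d)+o(d)$.

It remains to bound the terms containing some $\lambda_a\dot w_a$. We have $|\lambda_a\dot w_a|\le|a|/(\sigma\sqrt d)$. The cells $a'\sim a$ contain at most $r\varepsilon d$ examples in total. By Lemma II.1(i), their vectors $\dot g_{a'}$ have total squared norm at most $r\varepsilon d/\sigma^2+o(d)$. These terms therefore contribute $O((\sqrt{r\varepsilon}+r\varepsilon)d)+o(d)$. Together with (21), this proves (19).

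**Step 2: integration by parts in $w$.** Under $\tilde{\mathbb P}$, the log-density of $w$ given $(\Pi,Z_{\mathcal R})$ has gradient $s+k$, where $k=\nabla_w\log\psi$. From the definition of $\psi$,

$$|k|\le\theta\sqrt{ud},\qquad k\cdot(w-\hat w)\ge-\theta d.$$

Integrating by parts against $w-\hat w$ and against $s$ gives

$$\tilde{\mathbb E}[(s+k)\cdot(w-\hat w)]=-d,\qquad\tilde{\mathbb E}[(s+k)\cdot s]=d+\tilde{\mathbb E}\|X_{\mathcal R}\|_F^2/\sigma^2.$$

Gaussian concentration and a union bound over subsets give $\|X_{\mathcal R}\|_F\le\sqrt{|\mathcal R|}+K$. Both $k$ and $w-\hat w$ are tests for every cell, so against them we may replace $-s$ by $\Theta$. Hence

$$\tilde{\mathbb E}[\Theta\cdot(w-\hat w)]\ge(1-\theta)d-o(d),\qquad\tilde{\mathbb E}|s|^2\le d+\tilde{\mathbb E}|\mathcal R|/\sigma^2+\tilde{\mathbb E}[\Theta\cdot k]+o(d).$$

Put $q=(\tilde{\mathbb E}|\Theta|^2/d)^{1/2}$. The first inequality, Cauchy–Schwarz and (8) give $q\ge(1-2\theta)\sqrt u-o(1)$.

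Insert the second inequality into (19) and apply Lemma II.1(i). The term $|\mathcal R|/\sigma^2$ cancels, except for the $O(d/r)$ examples of $\mathcal R$ outside light cells. We obtain

$$q^2-\theta q\sqrt u\le1+\sum_a\tilde{\mathbb E}\lambda_a+O(1/r+2^r\sqrt\varepsilon)+o(1).$$

The left side is at least $(1-5\theta)u-o(1)$. This holds for all fixed $r$ and large $L$. We can therefore let $r,L\to\infty$ slowly with $d$, keeping $2^r\sqrt\varepsilon\to0$, $2^L\le\sqrt d$ and all round sizes at most $(1+o(1))\tau d/L$. This gives

$$(1-5\theta)u\le1+\frac1d\sum_a\tilde{\mathbb E}\big[|a|\,J(1/v_a)\big]+o(1).\tag{22}$$

**Step 3: comparison with earlier times.** Fix $\eta>0$. We claim that for large $d$ every light cell satisfies

$$\tilde{\mathbb P}\big(1/v_a>u^*(t_a\tau/L+\eta)+\eta\big)\le1/d.\tag{23}$$

Otherwise, pass to a subsequence of violating patterns with $t_a\tau/L\to t_0$. By monotonicity and (8), the event $1/v_a>u^*(t_0)+\eta$ has $\mathbb P$-probability at least $e^{-(\theta^2+o(1))d}$. Now $v_a$ is the error of a fixed function of $\mathcal G_a$. We evaluate this function by the following protocol for the original data.

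1. Run the first $t_a$ rounds, drawing $X'$ from the random seed.
2. Guess $a$ uniformly among the subsets of $R_{t_a}$. The guess is right with conditional probability $e^{-o(d)}$.
3. Replace $Y_a$ by an independent standard Gaussian vector. The two joint densities agree up to $e^{O(\sqrt\zeta\,d)}$ on $\{|w|^2+|Y_a|^2\le Kd\}$, whose complement has probability at most $e^{-d}$.
4. In one more round, read $a\cup\partial a$, which has at most $r\varepsilon d=o(d)$ examples. Announce the estimate, rounded to a grid of mesh $1/d$ in the ball of radius $d$. This takes $O(d\log d)$ bits.

The result is a $t_0$-protocol that satisfies (7) with $u^*(t_0)+\eta/2$ in place of $u$. This contradicts the definition of $u^*$ and proves (23).

The cells with $t_a=t$ contain at most $(1+o(1))\tau d/L$ examples, and all cells together contain at most $n$. The bound in (23) is nondecreasing in $t_a$, so the sum in (22) is largest when the latest rounds are filled. Since $J$ is bounded, the exceptional events in (23) contribute $o(1)$. Hence

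$$(1-5\theta)u\le1+\int_{(\tau-\alpha)_+}^\tau J\big(u^*(t+2\eta)+\eta\big)\,dt.$$

A monotone function has countably many jumps. Letting $\eta\to0$ and then $u\uparrow u^*(\tau)$ proves (18).

**Step 4: Gronwall's inequality.** By (18), $u^*$ is locally bounded. Let $\varphi=(u^*-u_\sigma)_+$. We have $(1-5\theta)^{-1}\le1+10\theta\le2$, and $J$ is increasing and $1$-Lipschitz. So (2) and (18) give

$$\varphi(\tau)\le10\,\theta e^\tau+2\int_0^\tau\varphi(t)\,dt.$$

Thus $\varphi(\tau)\le10\,\theta e^{3\tau}$. A sequence of learners violating Theorem 2.1 for infinitely many $d$ would give a $\tau$-protocol satisfying (7) with $u>u^*(\tau)$, which is impossible. ∎

## IV Proof of Theorem 2.3

Let $\sigma=0$. Use the protocol of Sec. I.1 with

$$\varepsilon=\frac1{32(\tau+1)},\qquad b=\lfloor\varepsilon d\rfloor,\qquad r=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,$$

and put $p=2\lfloor d/32\rfloor$. Then $L$ is bounded and $\log N=o(d^2)$. A light cell has $|a|\le d/32$ and $|\partial a|\le d/4$. At most $d/4$ downloaded examples lie outside light cells.

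### IV.1 Thin sets

A set $W\subset\mathbb R^d$ is *$C$-thin* if $\nu(W)\le e^{-Cd}$ whenever $\nu$ is a standard Gaussian measure, with any centre, on an affine subspace of dimension at least $d/4$.

For a set $A$ of pairs $(X,y)\in\mathbb R^{m\times d}\times\mathbb R^m$, let $P_w(A)$ be the probability that $(X,Xw)\in A$, with rows drawn as in (1). Let $Q(A)$ be the probability of $A$ when $y$ is instead an independent standard Gaussian vector.

**Lemma IV.1.** *Let $m\le d/32$, $C\ge2$ and $A\subset\{|y|^2\le Cd\}$. Then the set*

$$W(A)=\{w:P_w(A)>e^{2Cd}Q(A)^{1-1/p}\}$$

*is $C$-thin.*

*Proof.* Let $\nu$ be as above, and let $E$ be the orthogonal projector onto the direction of its support. Given $X$, the vector $Xw$ with $w\sim\nu$ is Gaussian with covariance $\Gamma=XEX^\top$. On $\{|y|^2\le Cd\}$, its density is at most $e^{Cd/2}(\det\Gamma)^{-1/2}$ times the standard Gaussian density. By Hölder's inequality,

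$$\int P_w(A)\,\nu(dw)\le e^{Cd/2}\,Q(A)^{1-1/p}\,\big(\mathbb E(\det\Gamma)^{-p/2}\big)^{1/p}.$$

The determinant is a product of $m$ independent variables $\chi_l^2/d$, each with $l-p\ge d/9$. Since $\mathbb E(\chi^2_l)^{-p/2}\le(l-p)^{-p/2}$, the last factor is at most $3^m\le e^{Cd/2}$. Markov's inequality finishes the proof. ∎

### IV.2 Induction over the rounds

For $F\subset[n]$, let $\mathbb P^F$ be the law under which the labels in $F$ are exact and the other labels are independent standard Gaussians. We prove the following statement for $t=0,\dots,L$.

**(H$_t$)** For every $K$ there is $C=C(K,\alpha,\tau)$ with the following property for large $d$. For all $F,U\subset[n]$ with $|U|\le d/2$, and every $C$-thin set $W$ chosen as a function of $(\Pi_t,D_U)$, we have $\mathbb P^F(w\in W)\le e^{-Kd}$.

Statement (H$_0$) holds because, given $D_U$, the signal is standard Gaussian on an affine subspace of dimension at least $d/2$.

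Assume (H$_{t-1}$). On the event $R_t=R$, the pair $(\Pi_t,D_U)$ is a function of $(\Pi_{t-1},D_{U\cup R})$. A union bound over the at most $2^n$ sets $R$ proves (H$_t$) for $|U|\le d/4$. Call this the *weak form*. It remains to extend it to $|U|\le d/2$.

Fix $F$, $U$ and $W$, and let $\mathcal E=\{w\in W\}$. List the light patterns of the first $t$ rounds as $S_1,\dots,S_\ell$. For a value $\pi$ of $\Pi_t$, let $a_j(\pi)$ be the set of examples of $F\setminus U$ with pattern $S_j$. Put

$$F_j(\pi)=F\setminus\big(a_1(\pi)\cup\dots\cup a_j(\pi)\big),\qquad q_j=\sum_\pi\mathbb P^{F_j(\pi)}(\Pi_t=\pi,\ \mathcal E).$$

Then $q_0=\mathbb P^F(\mathcal E)$. We show that for every $K'$ there is $C'$, independent of $F$, $U$ and $W$, such that

$$q_{j-1}\le e^{-K'd}+e^{C'd}q_j.\tag{24}$$

Fix $\pi$ and let $a=a_j(\pi)$. If $a$ is empty, the terms of $\pi$ in $q_{j-1}$ and $q_j$ agree. Otherwise, condition on $w$ and the examples outside $a$. By (F), the event $\{\Pi_t=\pi\}\cap\mathcal E$ constrains $D_a$ only through a set that depends on $(\pi,D_{\partial a})$. Let $A$ be the intersection of this set with $\{|y_a|^2\le C_1d\}$, where $C_1\ge2$.

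Every $z\ge0$ satisfies $z^{1-1/p}\le e^dz+e^{-(p-1)d}$. So, with $W(A)$ as in Lemma IV.1 for $C_1$, every $w\notin W(A)$ has

$$P_w(A)\le e^{(2C_1+1)d}\,Q(A)+e^{(2C_1+1-p)d}.$$

Integrating over $w$ and the other examples gives

$$\begin{aligned}\mathbb P^{F_{j-1}(\pi)}(\Pi_t=\pi,\ \mathcal E)\le{}&\mathbb P^{F_{j-1}(\pi)}\big(\Pi_t=\pi,\ |y|^2>C_1d\ \text{ or }\ w\in W(A)\big)\\&+e^{(2C_1+1)d}\,\mathbb P^{F_j(\pi)}(\Pi_t=\pi,\ \mathcal E)+e^{(2C_1+1-p)d}.\end{aligned}$$

Now sum over $\pi$. The last terms add up to $e^{-\Omega(d^2)}$, because $\log N=o(d^2)$. For the first terms, group the transcripts by the pair of sets $(F_{j-1}(\pi),\partial a)$. There are at most $4^n$ groups. Within a group, $W(A)$ is a $C_1$-thin function of $(\Pi_t,D_{\partial a})$, and $|\partial a|\le d/4$. The weak form, together with the tail bounds for $\|X\|$, $|w|$ and the Gaussian labels, makes the total at most $e^{-K'd}/2$ when $C_1$ is large. This proves (24).

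Apply (24) for $j=1,\dots,\ell$, each time choosing $K'$ large compared with $K$ and the constants $C'$ already obtained. Since $\ell$ is bounded, we get

$$q_0\le\tfrac12e^{-Kd}+e^{C''d}q_\ell,$$

with $C''$ independent of $W$.

In $q_\ell$, examples that are neither downloaded nor in $U$ can be removed from $F_\ell(\pi)$ without changing any term. At most $3d/4$ exact labels remain. Under $\mathbb P^{F'}$ with $|F'|\le3d/4$, the signal given all the data is standard Gaussian on an affine subspace of dimension at least $d/4$. If $W$ is $C$-thin, it follows that

$$q_\ell\le\sum_{|F'|\le3d/4}\mathbb P^{F'}(\mathcal E)\le2^ne^{-Cd}.$$

Choosing $C$ large proves (H$_t$).

Finally, for $v<1/(4e)$, a ball of radius $\sqrt{vd}$ has measure at most $(4ev)^{d/8}$ under each $\nu$ in the definition of thinness. It is therefore $C$-thin when $v$ is small enough. Applying (H$_L$) with $F=[n]$, $U=\emptyset$ and the ball centred at $\hat w$ proves Theorem 2.3. ∎
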